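# Optimal Rates for Tractable Wasserstein Distributionally Robust Optimization with Nonsmooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein distributionally robust optimization (WDRO) requires a global maximization around every observation, so in practice a surrogate is used. Kwon et al. (2020) showed that, at radius $\alpha$, a gradient penalty costs about $\alpha^{1+k}$ in excess worst-case risk when the loss has a $k$-Hölder gradient. For Lipschitz losses, such as those of ReLU networks, this gives no advantage over empirical risk minimization. We determine the best accuracy that a tractable method can have when the data density has finite total variation. For Lipschitz losses and the $p$-Wasserstein ball, the optimal exponent of $\alpha$ is $2p/(p+1)$. For $p\le2$ a gradient penalty attains it, if the data are perturbed on a scale much larger than $\alpha$ and the perturbation is kept at prediction time. For $p=2$ and a $k$-Hölder gradient, the optimal exponent is $(4+2k)/3$. The lower bounds hold for every learner that makes subexponentially many queries to the models, whatever predictor it returns.

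## 1 Introduction

Distributionally robust learning seeks a solution of
$$\inf_{h\in\mathcal H}R^{\rm worst}_{\alpha,p}(\mathbb P,h),$$
where $\mathcal H$ is a set of losses and $R^{\rm worst}_{\alpha,p}(\mathbb P,h)$ is the largest expectation of $h$ within $p$-Wasserstein distance $\alpha$ of the data distribution $\mathbb P$. A practical method makes two errors. The first comes from seeing only $n$ observations. The second comes from replacing the worst case by something computable, and it depends on $\alpha$. We call it the *radius term*.

For Lipschitz losses, empirical risk minimization (ERM) already has a radius term of order $\alpha$. A robust method must therefore achieve $o(\alpha)$ to have a better guarantee. Kwon et al. (2020) obtained $\alpha^{1+k}\log n$ for a gradient penalty when the gradient is $k$-Hölder. They also allowed the data to be perturbed, treating the perturbation as a further error that is negligible when its size is at most $\alpha^{1+k}$. Their work leaves three questions open. What can be achieved without smoothness? Can perturbations help? How small can the radius term of a tractable method be?

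We answer these questions for data whose density has finite total variation. Gaussian smoothing at scale $\sigma$ changes a Lipschitz loss by order $\sigma$ pointwise, but we show that it raises the worst-case risk by only order $\sigma^2$. One can therefore smooth on a scale $\sigma\gg\alpha$, at which the adversary faces an almost linear loss.

Section 3 uses this to obtain the radius term $\alpha^{2p/(p+1)}$ from a gradient penalty for $p\le2$ (Theorems 1 and 2). Section 4 covers every $p$ (Theorem 3) and, for $p=2$, every Hölder exponent $k<1$ (Theorem 4). Section 5 proves that these exponents are optimal (Theorem 5). For Lipschitz losses the bounds match up to constants in the radius, the total variation and the query budget (Corollary 1). A tractable method that returns a member of the class cannot beat order $\alpha$ (Proposition 1). Table 1 summarizes the rates, and the proofs are in the Appendix.

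**Table 1.** Radius terms in the excess worst-case risk.

| Method | Loss | Data | Radius term | Optimal exponent |
|---|---|---|---|---|
| ERM | Lipschitz | any | $\alpha$ | |
| Kwon et al. (2020) | $k$-Hölder gradient | bounded | $\alpha^{1+k}\log n$ | |
| Theorems 2, 3 | Lipschitz | finite variation | $\alpha^{2p/(p+1)}$ | ✓ |
| Theorem 4 ($p=2$) | $k$-Hölder gradient | finite variation | $\alpha^{(4+2k)/3}$ | ✓ |

### 1.1 Related works

Gao et al. (2017) connected WDRO to gradient penalties, and Lee and Raginsky (2018) bounded the excess worst-case risk of the exact minimizer. Expansions in $\alpha$ were developed by Bartl et al. (2021) and, to higher order, by Sauldubois (2026). The journal version of Gao et al. admits piecewise smooth losses, under a bound on the probability of lying near a kink that is uniform over the class. We assume nothing about the kinks. Sinha et al. (2018) observed that the inner maximization is concave for sufficiently smooth losses, and Theorem 4 uses their observation.

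Gaussian smoothing and its gradient estimator are standard in nonsmooth optimization (Nesterov and Spokoiny, 2017). The usual bias bound there is of order $\sigma\sqrt d$, which gives no gain in our problem. Cohen et al. (2019) and Kumar et al. (2020) certified smoothed classifiers, and Salman et al. (2019) trained them adversarially. Our guarantees compare the smoothed model with the best *unsmoothed* model at the *same* radius. The closest earlier guarantee is that of Ashtiani et al. (2023) for perturbing and smoothing. It uses a larger radius in the benchmark and a sample size exponential in the dimension. Lange and Vasilyan (2025) and Lange et al. (2026) learn robust classifiers under Gaussian and log-concave covariates.

Montasser et al. (2019) showed that robust learning can require leaving the class for statistical reasons. Bubeck et al. (2019) proved statistical query lower bounds for robust classification. Our lower bounds concern classes with two members. They combine the hidden-bump technique of Nemirovski and Yudin (1983) with a symmetry argument that applies to arbitrary outputs.

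### 1.2 Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $p^*=p/(p-1)$, and $[n]=\{1,\dots,n\}$. The symbols $\wedge$ and $\vee$ denote minimum and maximum. The vector $Z$ is standard Gaussian in $\mathbb R^d$, and $\Phi$ is the standard normal distribution function. For a scalar or vector function $g$, put
$$g_\sigma(x,y)=\mathbb E\,g(x+\sigma Z,y).$$
All derivatives are taken in $x$. The letters $c,C$ denote positive absolute constants, and $c_p,C_p$ depend only on $p$.

## 2 Preliminaries

Let $(X,Y)\sim\mathbb P$ take values in $\mathbb R^d\times\mathcal Y$, and let $(x_i,y_i)_{i\in[n]}$ be independent copies. Write $R(\mathbb P,h)=\mathbb Eh(X,Y)$ and $\|g\|_{\mathbb P,r}=(\mathbb E\|g(X,Y)\|^r)^{1/r}$. Throughout, $\alpha>0$ and $1<p<\infty$. As in the experiments of Kwon et al., the adversary moves only the covariates.

**Definition 1 (Worst-case risk).** For a bounded measurable $g$, set
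$$R^{\rm worst}_{\alpha,p}(\mathbb P,g)=\sup\{\mathbb Eg(X+D,Y):\ \mathbb E\|D\|^p\le\alpha^p\},$$
where $D$ ranges over random vectors coupled with $(X,Y)$. The excess worst-case risk is
$$\mathcal E(g)=R^{\rm worst}_{\alpha,p}(\mathbb P,g)-\inf_{h\in\mathcal H}R^{\rm worst}_{\alpha,p}(\mathbb P,h).$$

**Definition 2 (Order of a loss).** Fix $L>0$. A measurable $h:\mathbb R^d\times\mathcal Y\to[0,1]$ has *order* $0$ if it is $L$-Lipschitz in $x$. It has order $k\in(0,1]$ if, in addition, it is differentiable in $x$ and $\|\nabla h(x,y)-\nabla h(x',y)\|\le L\|x-x'\|^k$.

**Definition 3 (Variation of the data).** Let $\mathcal I(\mathbb P)=\sup_F\mathbb E\operatorname{div}F(X,Y)$. The supremum is over measurable vector fields with $\|F\|\le1$ that are $C^1$ in $x$ with bounded Jacobian.

This is the total variation of the conditional density $\pi(\cdot\mid y)$, averaged over $y$. For smooth densities it equals $\mathbb E\|\nabla\log\pi(X\mid Y)\|$. It is at most $\sqrt d$ for Gaussian classes whose covariances dominate the identity. Jumps are allowed: the uniform law on a ball of radius $\rho$ has variation $d/\rho$. In Sections 3 and 4, $I\in(0,\infty)$ is an upper bound on $\mathcal I(\mathbb P)$.

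Each $h\in\mathcal H$ has the form $h(x,y)=\ell(f(x),y)$ for a model $f$. The *perturbed predictor* $x\mapsto f(x+\sigma Z)$, with fresh noise for each input, has expected loss $h_\sigma$. If $\ell$ is convex in its first argument, the deterministic predictor $f_\sigma$ has loss at most $h_\sigma$. A bound on $\mathcal E(h_\sigma)$ covers both.

The sampling error is measured by
$$\Delta_n=\sqrt{\frac{\log(4n\mathcal N)}{n}},$$
where $\mathcal N$ is the smallest size of a $1/(nd)$-net of $\mathcal H$, contained in $\mathcal H$, for the uniform norm. We assume that measurable minimizers of our objectives exist. For an approximate minimizer, the optimization error is added to the bounds.

## 3 Tractable WDRO for Lipschitz losses

### 3.1 Approximation to the worst-case risk

**Theorem 1 (Approximation after perturbation).** *Let $h$ have order $0$ and let $\sigma>0$. Then*
$$R^{\rm worst}_{\alpha,p}(\mathbb P,h_\sigma)\le R^{\rm worst}_{\alpha,p}(\mathbb P,h)+\tfrac12L\sigma^2\mathcal I(\mathbb P).\tag{1}$$
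*If $p\le2$, then for every $\mathbb P$,*
$$\Big|R(\mathbb P,h_\sigma)+\alpha\|\nabla h_\sigma\|_{\mathbb P,p^*}-R^{\rm worst}_{\alpha,p}(\mathbb P,h_\sigma)\Big|\le2L\alpha^p\sigma^{1-p}.\tag{2}$$

**Remark 1.** Inequality (1) is one-sided, since smoothing can erase narrow peaks and lower the worst-case risk by order $\alpha$. One side is enough for learning. We compete with the worst-case risks of the original losses without estimating them.

Draw $m$ perturbed copies $x_{ij}=x_i+\sigma Z_{ij}$ of each covariate, with independent standard Gaussian $Z_{ij}$. Estimate $\nabla h_\sigma(x_i,y_i)$ by
$$\hat g_i(h)=\frac1{m\sigma}\sum_{j=1}^m\{h(x_{ij},y_i)-h(x_i,y_i)\}Z_{ij}.\tag{3}$$
The proposed objective is
$$\frac1{nm}\sum_{i,j}h(x_{ij},y_i)+\alpha\Big(\frac1n\sum_{i=1}^n\big(\|\hat g_i(h)\|\wedge L\big)^{p^*}\Big)^{1/p^*}.\tag{4}$$

### 3.2 Risk consistency of the gradient penalty

**Theorem 2 (Excess worst-case risk bound).** *Let $\mathcal H$ consist of losses of order $0$, and let $p\le2$. Choose $\sigma=(\alpha^p/I)^{1/(p+1)}$ and $m\ge\{(d+1)/(\sigma I)\}^2$. A minimizer $\hat h$ of (4) satisfies*
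$$\mathbb E\,\mathcal E(\hat h_\sigma)\le9L\alpha(\alpha I)^{\frac{p-1}{p+1}}+C(1+L\sigma)\Delta_n.$$

**Remark 2.** The method differs from that of Kwon et al. in three ways. The ratio $\sigma/\alpha$ tends to infinity as $\alpha\to0$. Gradient estimates are averaged over the copies before the norm is taken. The perturbation is also applied at prediction time.

### 3.3 Example bounds

Consider ReLU networks with parameters in $[-1,1]^W$ and inputs clipped to a cube. Suppose that their losses have order $0$ and are $K$-Lipschitz in the parameters for the maximum norm, with $K\ge2$. Then $\log(4n\mathcal N)=O(W\log(Knd))$. For $p=2$, the Gaussian classes of Section 2, and $L\sigma\le1$, Theorem 2 gives
$$\mathbb E\,\mathcal E(\hat h_\sigma)=O\Big(Ld^{1/6}\alpha^{4/3}+\sqrt{W\log(Knd)/n}\Big).$$
It uses $O(1+d^{4/3}\alpha^{-4/3})$ copies of each observation. The corresponding bound for ERM has $L\alpha$ as its first term. Our radius term does not involve the depth, the width or the number of linear pieces.

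## 4 WDRO beyond the linear approximation

### 4.1 Wasserstein balls of every order

For $\theta\ge0$ and $a\in[0,1]$, let $G_\theta(a)=\Phi(\Phi^{-1}(a)+\theta)$, the distortion function of Wang (2000). Sort the losses $h(x_{ij},y_i)$, $j\in[m]$, as $h_{i(1)}\ge\dots\ge h_{i(m)}$, and set
$$\hat\omega_i(\theta)=\sum_{j=1}^m\Big\{G_\theta\Big(\frac jm\Big)-G_\theta\Big(\frac{j-1}m\Big)\Big\}h_{i(j)}.$$
This weighting shifts a normal law by $\theta$ standard deviations. Thus $\hat\omega_i(t/\sigma)$ is a nonlinear counterpart of $h+t\|\nabla h\|$. With $\Lambda=\{j/(n\alpha^p):j\in[2n]\}$, consider
$$\min_{\lambda\in\Lambda}\Big\{\lambda\alpha^p+\frac1n\sum_{i=1}^n\max_{0\le t\le r}\big[\hat\omega_i(t/\sigma)-\lambda t^p\big]\Big\}.\tag{5}$$
Evaluating (5) requires only sorting and one-dimensional searches.

**Theorem 3 (Excess worst-case risk bound for every $p$).** *Let $\mathcal H$ consist of losses of order $0$, and let $m\ge2$. Choose $\theta=\frac12\sqrt{\log m}$, $r=(\alpha^p\theta^2/I)^{1/(p+1)}$ and $\sigma=r/\theta$. A minimizer $\hat h$ of (5) satisfies*
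$$\mathbb E\,\mathcal E(\hat h_\sigma)\le6L\alpha\Big(\frac{\alpha I}{\log m}\Big)^{\frac{p-1}{p+1}}+2m^{-1/8}+C\Delta_n.$$

### 4.2 Losses with a Hölder gradient

Now let $p=2$ and $0<k<1$. We tie the size of the perturbation to the dual variable by setting $\sigma(\lambda)=(L/\lambda)^{1/(1-k)}$. Minimize
$$\lambda\alpha^2+\frac1n\sum_{i=1}^n\max_v\big\{h_{\sigma(\lambda)}(x_i+v,y_i)-\lambda\|v\|^2\big\}\tag{6}$$
jointly over $h\in\mathcal H$ and $\lambda\in\Lambda$. Each inner problem is strongly concave, with condition number at most $3$. The method does not need to know $I$.

**Theorem 4 (Excess worst-case risk bound for Hölder gradients).** *Let $p=2$ and let $\mathcal H$ consist of losses of order $k\in(0,1)$. A minimizer $(\hat h,\hat\lambda)$ of (6) satisfies*
$$\mathbb E\,\mathcal E(\hat h_{\sigma(\hat\lambda)})\le14\sqrt d\,L\alpha^{1+k}(\alpha I)^{\frac{1-k}3}+C\Delta_n.$$
*The same bound can be achieved with a number of evaluations of each loss that is polynomial in $n$, $d$, $L\alpha$ and $\log\mathcal N$.*

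**Remark 3.** The exponent of $\alpha$ is $(4+2k)/3>1+k$. Kwon et al. also assume that $\mathbb E\|\nabla h\|\ge C_\nabla>0$ on $\mathcal H$. Neither our upper bounds nor our lower bounds impose this. If it holds, the radius term of the same estimator is $O(\alpha^{2/(1-k)})$; see Appendix A.5.

## 5 Optimality among tractable methods

**Definition 4 (Learner with budget $q$).** The learner receives at most $q$ observations and accesses the models through adaptive queries. A query returns the value of a model at a point, together with all derivatives that exist there. Each model may be queried at most $q$ times, counting both training and the prediction for one test input. Computation and randomization are unrestricted. We write $\hat g(x,y)$ for the loss of the resulting predictor, averaged over the randomness used at prediction time.

This covers gradient penalties, projected gradient attacks, data augmentation, ensembles and defenses applied at prediction time. We first consider learners that return one of the given models.

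**Proposition 1 (Selecting a model is not enough).** *Let $q\le2^{d-4}$ and $L\alpha\le2$, and fix any law of $X$. For every learner with budget $q$ that returns a member of the class, there is a problem with two models and losses of order $0$ on which $\mathbb E\,\mathcal E(\hat g)\ge L\alpha/8$.*

A footnote of Kwon et al. suggests that almost sure differentiability extends their analysis to ReLU networks. By Proposition 1, no such extension holds uniformly over Lipschitz losses, even for Gaussian data. The next theorem places no restriction on the output.

**Theorem 5 (Lower bound for all learners).** *Let $k\in[0,1]$, $p>1+k$, $I\in(0,\infty]$ and $q\ge2$. There is $c_p>0$ with the following property. Suppose that*
$$\log q\le c_pd,\qquad\alpha\vee\Big(\frac{\alpha^p\log q}{I}\Big)^{\frac1{p+1}}\le\frac{c_p}{1\vee L}.\tag{7}$$
*For every learner with budget $q$, there is a regression problem with absolute loss, two models, losses of order $k$ and $\mathcal I(\mathbb P)\le I$, on which*
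$$\mathbb E\,\mathcal E(\hat g)\ge c_pL\alpha^{1+k}\Big(1\wedge\frac{\alpha I}{\log q}\Big)^{\frac{p-1-k}{p+1}}.$$

**Corollary 1 (Optimal rate for Lipschitz losses).** *Let $V\ge1$. Let $\mathcal E^*$ be the minimax value of $\mathbb E\,\mathcal E(\hat g)$ for learners with budget $q$, over problems with at most $e^V$ models, losses of order $0$ and $\mathcal I(\mathbb P)\le I$. Put*
$$\varepsilon=L\alpha\Big(1\wedge\frac{\alpha I}{\log q}\Big)^{\frac{p-1}{p+1}}.$$
*If (7) holds and $q\ge5\vee(V/\varepsilon)^{16}$, then $c_p\varepsilon\le\mathcal E^*\le C\varepsilon$.*

**Remark 4.** Fix $L$ and $I<\infty$, and take $d=\lceil\log^2(1/\alpha)\rceil$. As $\alpha\to0$, condition (7) holds for every budget polynomial in $d$ and $1/\alpha$. Hence no such learner can guarantee an error $\mathrm{poly}(d)\,\alpha^{b}$ with $b>p(2+k)/(p+1)$. This threshold is the exponent in each of Theorems 2, 3 and 4. The case $I=\infty$ shows that, without an assumption on the data, the exponent $1+k$ cannot be improved.

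## 6 Conclusion

For data of finite variation, large perturbations let a tractable WDRO method beat the rate of ERM without any smoothness of the loss. We found the optimal exponent for Lipschitz losses at every $p$, and for Hölder gradients at $p=2$. The optimal exponent for $k>0$ and $p\ne2$ remains open, as does the effect of smoother densities. As in Kwon et al., tractability refers to evaluating the objective, and we make no claim about global optimization over network weights. The lower bounds concern query access and do not cover algorithms that inspect those weights.

# Appendix

## A Proofs

We abbreviate $R^{\rm worst}_{\alpha,p}(\mathbb P,h)$ to $R^{\rm w}(h)$ and $R(\mathbb P,h)$ to $R(h)$. For $\lambda\ge0$, put
$$\phi_\lambda h(x,y)=\sup_v\{h(x+v,y)-\lambda\|v\|^p\}.$$
If $h$ has order $0$, then so do $h_\sigma$ and $\phi_\lambda h$. The latter is nonincreasing in $\lambda$. Moving the supremum inside the Gaussian expectation gives
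$$\phi_\lambda(h_\sigma)\le(\phi_\lambda h)_\sigma.\tag{8}$$

### A.1 Auxiliary lemmas

The first lemma is the usual duality. We follow the argument of Zhang et al. (2022).

**Lemma 1.** *If $h$ has order $0$, then $R^{\rm w}(h)\le\lambda\alpha^p+R(\phi_\lambda h)$ for all $\lambda\ge0$. Equality holds at some $\lambda_*\in[0,\alpha^{-p}]$.*

*Proof.* The inequality follows from the definition of $\phi_\lambda$. The function $H(a)=\sup\{\mathbb Eh(X+D,Y):\mathbb E\|D\|^p\le a\}$ is bounded and nondecreasing. It is concave because one can randomize between two displacements. It therefore has a supergradient $\lambda_*\ge0$ at $\alpha^p$, and
$$H(\alpha^p)-\lambda_*\alpha^p=\sup_{a\ge0}\{H(a)-\lambda_*a\}=\sup_{D\in L^p}\mathbb E\{h(X+D,Y)-\lambda_*\|D\|^p\}=R(\phi_{\lambda_*}h).$$
For the last equality, let $D$ be the best of the first $j$ points of a countable dense set, and let $j\to\infty$. Since $H\le1$ and $\phi_{\lambda_*}h\ge0$, we have $\lambda_*\alpha^p\le1$. ∎

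**Lemma 2.** *Let $F:\mathbb R^d\to\mathbb R^d$ be bounded and measurable, with $\|F(x)-F(x')\|\le\varpi(\|x-x'\|)$ for all $x,x'$. Then the Jacobian of $F_\sigma$ has norm at most $\sigma^{-1}\mathbb E[|N|\varpi(\sigma|N|)]$, where $N$ is standard normal.*

*Proof.* The derivative along a unit vector $e$ is $\sigma^{-1}\mathbb E[NF(x+\sigma Z)]$, with $N=\langle Z,e\rangle$. The vector $F(x+\sigma Z-\sigma Ne)$ is independent of $N$. Subtracting it from $F(x+\sigma Z)$ leaves the expectation unchanged and gives the bound. ∎

Apply this to $\nabla h$, defined as zero where $h$ is not differentiable. Since $\mathbb E|N|^{1+k}\le1$, we get
$$\|\nabla^2h_\sigma\|\le2L/\sigma\quad\text{for order }0,\qquad\|\nabla^2h_\sigma\|\le L\sigma^{k-1}\quad\text{for order }k>0.\tag{9}$$

**Lemma 3.** *If $u$ has order $0$, then*
$$R(u_\sigma)-R(u)=\frac12\int_0^{\sigma^2}\mathbb E\operatorname{div}\big[(\nabla u)_{\sqrt t}\big](X,Y)\,dt\le\tfrac12L\sigma^2\mathcal I(\mathbb P).$$

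*Proof.* The heat equation reads $\partial_tu_{\sqrt t}=\frac12\operatorname{div}[(\nabla u)_{\sqrt t}]$. By (9), its right side is at most $Ld/\sqrt t$ in absolute value, so Fubini's theorem gives the identity. The field $(\nabla u)_{\sqrt t}/L$ is admissible in Definition 3, which gives the inequality. ∎

**Lemma 4.** *Let $W,W_1,\dots,W_n$ be i.i.d. Let $\Psi_{h,j}$, for $h\in\mathcal H$ and $j\in[2n]$, be functions with values in $[0,1]$ such that $|\Psi_{h,j}(W)-\Psi_{h',j}(W)|\le K(W)\|h-h'\|_\infty$. Then*
$$\mathbb E\sup_{h,j}\Big|\frac1n\sum_i\Psi_{h,j}(W_i)-\mathbb E\Psi_{h,j}(W)\Big|\le\Delta_n+\frac{2\,\mathbb EK(W)}{nd}.$$

*Proof.* Replacing $h$ by its nearest point in the net costs at most the second term. Hoeffding's maximal inequality bounds the expected maximum of the remaining $2n\mathcal N$ deviations by $\sqrt{\log(4n\mathcal N)/(2n)}$. ∎

Below, $W_i$ consists of $(x_i,y_i)$ and its Gaussian perturbations. We also use $1/n\le n^{-1/2}\le\Delta_n$.

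### A.2 Proof of Theorem 1

Take $\lambda_*$ from Lemma 1 for $h$. By Lemma 1, (8) and Lemma 3,
$$R^{\rm w}(h_\sigma)\le\lambda_*\alpha^p+R\big((\phi_{\lambda_*}h)_\sigma\big)\le\lambda_*\alpha^p+R(\phi_{\lambda_*}h)+\tfrac12L\sigma^2\mathcal I(\mathbb P).$$
This is (1). For $1<p\le2$, the Lipschitz bound and (9) give
$$|h_\sigma(x+v,y)-h_\sigma(x,y)-\langle\nabla h_\sigma(x,y),v\rangle|\le2L\|v\|\wedge\frac{L\|v\|^2}\sigma\le2L\sigma^{1-p}\|v\|^p.$$
Substitute $v=D$ and take expectations. By Hölder's inequality and its equality case, the supremum of $\mathbb E\langle\nabla h_\sigma,D\rangle$ over $\mathbb E\|D\|^p\le\alpha^p$ is $\alpha\|\nabla h_\sigma\|_{\mathbb P,p^*}$. This proves (2). ∎

### A.3 Proof of Theorem 2

The choice of $\sigma$ gives
$$\rho:=L\alpha^p\sigma^{1-p}=L\sigma^2I=L\alpha(\alpha I)^{\frac{p-1}{p+1}}.$$
Let $\hat J$ denote the objective (4). Put $J(h)=R(h_\sigma)+\alpha\|\nabla h_\sigma\|_{\mathbb P,p^*}$ and $T=\sup_h|\hat J(h)-J(h)|$.

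[Step 1] For every $h\in\mathcal H$, Theorem 1 and the minimality of $\hat h$ give
$$R^{\rm w}(\hat h_\sigma)\le J(\hat h)+2\rho\le J(h)+2\rho+2T\le R^{\rm w}(h)+\tfrac92\rho+2T.\tag{10}$$

[Step 2] We bound $\mathbb ET$. The first term of (4) has mean $R(h_\sigma)$. By Lemma 4 with $K=1$, it contributes at most $3\Delta_n$.

The estimator (3) is conditionally unbiased, and
$$\mathbb E\|\hat g_i-\nabla h_\sigma(x_i,y_i)\|^2\le L^2\,\mathbb E\|Z\|^4/m\le L^2(d+1)^2/m.\tag{11}$$
Put $\hat a_i=1\wedge(\|\hat g_i\|/L)$, $a=\|\nabla h_\sigma(X,Y)\|/L$, and
$$\eta=\frac1{p^*}\sup_h\Big|\frac1n\sum_i\hat a_i^{p^*}-\mathbb Ea^{p^*}\Big|.$$
The map $s\mapsto s^{p^*}/p^*$ is $1$-Lipschitz on $[0,1]$. Hence Lemma 4 applies with $K(W_i)=2(L\sigma m)^{-1}\sum_j\|Z_{ij}\|$. Together with (11) and the choice of $m$, it gives
$$L\sigma\,\mathbb E\eta\le\frac{L\sigma(d+1)}{\sqrt m}+L\sigma\Delta_n+\frac4n\le\rho+L\sigma\Delta_n+\frac4n.$$
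The two penalties differ by at most $L\alpha(p^*\eta)^{1/p^*}$. By Young's inequality, this is at most $L\sigma\{(\alpha/\sigma)^p+\eta\}=\rho+L\sigma\eta$. Thus $\mathbb ET\le2\rho+C(1+L\sigma)\Delta_n$. Substitution in (10) completes the proof. ∎

### A.4 Proof of Theorem 3

Let $\nu$ be the standard Gaussian measure. For fixed $(x,y)$, put $B_a=\{z:h(x+\sigma z,y)>a\}$ and
$$\omega(s)=\int_0^1G_s(\nu(B_a))\,da,\qquad\psi_\lambda h(x,y)=\max_{0\le t\le r}\{\omega(t/\sigma)-\lambda t^p\}.$$

[Step 1] Let $B$ be open, let $\|e\|\le s$, and let $B^s$ be the sum of $B$ and the closed ball of radius $s$. Then
$$\nu(B-e)\le G_s(\nu(B))\le\nu(B^s).$$
The first inequality is the Neyman–Pearson lemma, as used by Cohen et al. (2019). The second is the Gaussian isoperimetric inequality (Borell, 1975). The same pairing appears in Bakry et al. (2015). Applying both to $B_a$ and integrating in $a$ gives
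$$\sup_{\|v\|\le t}h_\sigma(x+v,y)\le\omega(t/\sigma)\le\mathbb E\sup_{\|v\|\le t}h(x+\sigma Z+v,y).$$
Put $\lambda_0=Lr^{1-p}$. If $\|v\|>r$, then $h_\sigma(x+v,y)-\lambda_0\|v\|^p\le h_\sigma(x,y)=\omega(0)$. Consequently,
$$\phi_{\lambda+\lambda_0}(h_\sigma)\le\psi_\lambda h\le(\phi_\lambda h)_\sigma.$$
Let $J(h)=\min_{\lambda\in\Lambda}\{\lambda\alpha^p+R(\psi_\lambda h)\}$. Apply Lemmas 1 and 3, rounding $\lambda_*$ up to a point of $\Lambda$. We obtain
$$R^{\rm w}(h_\sigma)-\lambda_0\alpha^p\le J(h)\le R^{\rm w}(h)+\tfrac12L\sigma^2I+1/n.\tag{12}$$

[Step 2] The statistic $\hat\omega_i(s)$ is $\omega(s)$ with $\nu$ replaced by the empirical measure of $Z_{i1},\dots,Z_{im}$. The function $G_s$ is increasing and concave, and $G_s(0)=0$. By the Cauchy–Schwarz inequality,
$$G_s(a)=\mathbb E\big[e^{sN-s^2/2}\mathbf 1\{N>-\Phi^{-1}(a)\}\big]\le e^{s^2/2}\sqrt a.$$
Hence $|G_s(a)-G_s(b)|\le G_s(|a-b|)\le e^{\theta^2/2}|a-b|^{1/2}$ for all $s\le\theta$. An empirical frequency has variance at most $1/m$. Therefore, conditionally on $(x_i,y_i)$,
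$$\mathbb E\sup_{s\le\theta}|\hat\omega_i(s)-\omega(s)|\le e^{\theta^2/2}m^{-1/4}=m^{-1/8}.$$

[Step 3] The inner maxima in (5) lie in $[0,1]$. They are $1$-Lipschitz in $h$ for the uniform norm, because order statistics are, and the weights are nonnegative with sum one. By Step 2 and Lemma 4, the expected uniform distance between (5) and $J$ is at most $m^{-1/8}+3\Delta_n$. Now (12) and the minimality of $\hat h$ give
$$\mathbb E\,\mathcal E(\hat h_\sigma)\le\lambda_0\alpha^p+\tfrac12L\sigma^2I+2m^{-1/8}+7\Delta_n.$$
Finally, $\lambda_0\alpha^p=L\sigma^2I=L\alpha(4\alpha I/\log m)^{(p-1)/(p+1)}$. ∎

### A.5 Proof of Theorem 4 and Remark 3

Put $r=(\alpha^2/I)^{1/3}$, $\lambda_0=Lr^{k-1}$, and
$$\rho=\lambda_0\alpha^2=Lr^{2+k}I=L\alpha^{1+k}(\alpha I)^{\frac{1-k}3}.$$
We may assume $\rho\le1$, since $\mathcal E\le1$. Fix $h\in\mathcal H$, with $\lambda_*$ from Lemma 1. Let $\lambda$ be the least point of $\Lambda$ with $\lambda\ge\lambda_*+\lambda_0$. Write $\sigma=\sigma(\lambda)$ and $u=\phi_\lambda h$. Then $\sigma\le r$. The main task is to sharpen Lemma 3 for this $u$.

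[Step 1] Let $v(x,y)$ be a measurable maximizer in the definition of $u$, which exists by the measurable maximum theorem. We have $\phi_{\lambda_*}h\ge u+(\lambda-\lambda_*)\|v\|^2$. Lemma 1 gives $R(\phi_{\lambda_*}h)\le R(u)+(\lambda-\lambda_*)\alpha^2$. Hence
$$\mathbb E\|v(X,Y)\|^2\le\alpha^2.\tag{13}$$
We now omit $y$. The first-order condition is $2\lambda v(x)=\nabla h(x+v(x))$, so $v$ is bounded. The function $x'\mapsto h(x+v(x))-\lambda\|x+v(x)-x'\|^2$ touches $u$ from below at $x$. Thus $\nabla u=2\lambda v$ wherever $u$ is differentiable.

For $s\ge0$ we have $Ls^k=\lambda\sigma^{1-k}s^k\le\lambda(\sigma+s)$. The first-order condition therefore yields
$$2\|v(x)-v(x')\|\le\sigma+\|x-x'\|+\|v(x)-v(x')\|,$$
that is,
$$\|v(x)-v(x')\|\le\sigma+\|x-x'\|.\tag{14}$$

[Step 2] Fix $0<t\le\sigma^2$, and put $F=v_{\sqrt t}$ and $a=4r\sqrt d$. By (14) and Lemma 2, the Jacobian of $F$ has norm at most $2\sigma/\sqrt t$. Also $\|F-v\|\le\sigma+\sqrt{td}\le a/2$.

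Choose a smooth $\zeta:[0,\infty)\to[0,1]$ with $\zeta=1$ on $[0,1]$, $\zeta=0$ on $[2,\infty)$ and $|\zeta'|\le2$. Split $F=F_1+F_2$, where $F_1=\zeta(\|F\|/a)F$. Since $\|F_1\|\le2a$, Definition 3 gives $\mathbb E\operatorname{div}F_1\le2aI$.

The Jacobian of $F_2$ has norm at most $10\sigma/\sqrt t$, and it vanishes unless $\|v\|\ge a/2$. By (13), that event has probability at most $4\alpha^2/a^2=rI/(4d)$. Therefore
$$\mathbb E\operatorname{div}F\le8\sqrt d\,rI+\frac{5\sigma}{2\sqrt t}\,rI.$$
The identity in Lemma 3, with $\nabla u=2\lambda v$ and $\lambda\sigma^2=L\sigma^{1+k}\le Lr^{1+k}$, now gives
$$R(u_\sigma)-R(u)\le\lambda\sigma^2rI(8\sqrt d+5)\le13\sqrt d\,\rho.\tag{15}$$

[Step 3] The expectation of (6) is $J(h,\lambda)=\lambda\alpha^2+R(\phi_\lambda(h_{\sigma(\lambda)}))$. By Lemma 1, it is at least $R^{\rm w}(h_{\sigma(\lambda)})$ for every pair $(h,\lambda)$. For the pair fixed above, (8) and (15) give
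$$J(h,\lambda)\le R^{\rm w}(h)+\rho+1/n+13\sqrt d\,\rho.$$
By Lemma 4 with $K=1$, the expected uniform distance between (6) and $J$ is at most $3\Delta_n$. The risk bound follows.

[Step 4] We count evaluations. By (9), $\|\nabla^2h_{\sigma(\lambda)}\|\le\lambda$. So $v\mapsto\nabla h_{\sigma(\lambda)}(x+v)/(2\lambda)$ is a contraction with factor $1/2$, and its fixed point is the maximizer in (6). Iterate it $T$ times from zero, using (3) with $m$ fresh copies at each step.

By (11), the root mean square distance to the maximizer is at most $(L/\lambda)\{2^{-T}+(d+1)/\sqrt m\}$. Since $\lambda\ge1/(n\alpha^2)$, the expected gap in value is at most
$$\tfrac32nL^2\alpha^2\{2^{-T}+(d+1)/\sqrt m\}^2.$$
Estimate the final value with $m$ further copies. Polynomially large $m$ and $T$ give error at most $n^{-1/2}$ with probability at least $3/4$. Restrict $h$ to the net and take medians of $O(\log(4n\mathcal N))$ repetitions. Then all $2n^2\mathcal N$ inner maxima have this accuracy with probability at least $1-1/n$. These changes add $O(\Delta_n)$ to the bound. ∎

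*Proof of Remark 3.* Take instead the least $\lambda\in\Lambda$ above $\lambda_*$. Then (13) still holds, and
$$2\lambda\alpha\ge\mathbb E\|\nabla h(X+v,Y)\|\ge C_\nabla-L\alpha^k.$$
For small $\alpha$ this gives $\sigma(\lambda)\le(4L\alpha/C_\nabla)^{1/(1-k)}$. Repeat Step 3 with the inequality of Lemma 3 in place of (15). ∎

### A.6 Proof of Proposition 1

Take $Y=0$ and the absolute loss. Let $\Xi$ be a homogeneous Poisson process with one expected point per ball of radius $\alpha$. The two models, indexed in random order, are
$$f^\circ=0,\qquad f^\bullet(x)=L\,\big(\alpha/2-\operatorname{dist}(x,\Xi)\big)_+.$$
The first has worst-case risk zero. The second has worst-case risk at least $L\alpha\,b(\Xi)/2$, where $b(\Xi)=\mathbb P(\operatorname{dist}(X,\Xi)\le\alpha)$. Note that $\mathbb Eb(\Xi)=1-1/e$.

Run the learner with every query answered by zero. This run is independent of $\Xi$ and of the order. The probability that one of its at most $2q$ queries lies in the support of $f^\bullet$ is at most $2q\,2^{-d}\le1/8$. Otherwise it agrees with the real run. Given $\Xi$ and this run, the returned index belongs to $f^\bullet$ with probability $1/2$. The average excess is thus at least
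$$\frac{L\alpha}4\Big(1-\frac1e-\frac18\Big)\ge\frac{L\alpha}8.$$
Some realization of $\Xi$ and the order attains this bound. ∎

### A.7 Proof of Theorem 5

The construction has many sites, each with two overlapping bumps of opposite signs. The data occupy the center of one bump at each site. The two models differ only in which bump takes priority on the overlap. Training queries almost never find an overlap, but the adversary moves test points into one.

[Step 1] *Parameters.* Since $p>1$, we can fix $\delta\in(0,1/4]$, depending only on $p$, such that $\gamma:=1-2(2-3\delta)^{-p}>0$. Put
$$d'=\Big\lceil\frac4\delta\log\frac{16q}\gamma\Big\rceil,\qquad M=\Big\lceil\frac{8q}\gamma\Big\rceil,$$
$$w=\Big(1\wedge\frac{\delta\alpha I}{2d'}\Big)^{\frac p{p+1}},\qquad r=\alpha w^{-1/p},\qquad A=c_0L(\delta r)^{1+k}.$$
Here $c_0\le1/2$ is a small absolute constant. We have $d'\le C_p\log q$. If $c_p$ in (7) is small enough, then $d'\le d$, $r\le1$ and $2A\le1$.

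The models depend only on the first $d'$ coordinates. The remaining coordinates of $X$ are $N(0,S^2)$ variables, independent of everything else, for a large $S$ chosen last. We omit them from the notation.

[Step 2] *Models.* In $\mathbb R^{d'}$, take cubes $Q_1,\dots,Q_M$ of side $S$ and a ball $Q_0$ of radius $S$, at mutual distances greater than $10r$. For $j\in[M]$, independently draw $z_j$ uniformly from $Q_j$, a uniform unit vector $e_j$, and a uniform sign $s_j$. Put $c_j^\pm=z_j\pm re_j$.

Let $\chi$ be a smooth radial function with values in $[0,1]$, equal to $1$ up to radius $(2-2\delta)r$ and to $0$ beyond $(2-\delta)r$. Choose it so that $\|\nabla\chi\|\le C/(\delta r)$ and $\|\nabla^2\chi\|\le C/(\delta r)^2$. Let $\chi_0$ obey the same bounds, equal $1$ within distance $2r$ of $Q_0$, and vanish beyond distance $3r$. Write $\chi_j^\pm=\chi(\cdot-c_j^\pm)$. For signs $s$ and $\tau$, define
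$$g_j^s=As\big\{\chi_j^s-(1-\chi_j^s)\chi_j^{-s}\big\},\qquad f_\tau=A\chi_0+\sum_{j=1}^Mg_j^{\tau s_j}.$$
Two properties follow directly from the formula:
$$g_j^s=As\ \text{ where }\chi_j^s=1,\qquad g_j^+=g_j^-=As\chi_j^s\ \text{ where }\chi_j^{-s}=0.\tag{16}$$

The summands of $f_\tau$ have disjoint supports. Hence $|f_\tau|\le A$, $\|\nabla f_\tau\|\le CA/(\delta r)$ and $\|\nabla^2f_\tau\|\le CA/(\delta r)^2$. Take $\mathcal Y=\{-A,A\}$, so that $|f_\tau-y|=A-\operatorname{sign}(y)f_\tau$. The two derivative bounds make the gradient $k$-Hölder with constant $2CA/(\delta r)^{1+k}$. For small $c_0$, both losses therefore have order $k$.

[Step 3] *Data.* Draw an independent uniform sign $\kappa$. Call $c_j=c_j^{\kappa s_j}$ the occupied center of site $j$, and $c_j'=c_j^{-\kappa s_j}$ the empty center. Define $\mathbb P$ as follows.

- With probability $1-w$, $X$ is uniform on $Q_0$ and $Y=A$.
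- With probability $w$, choose $j$ uniformly and set $X=c_j+\xi$ and $Y=A\kappa s_j$. Here $\xi$ is uniform on the centered ball of radius $\delta r$.

The divergence theorem and Gaussian integration by parts give
$$\mathcal I(\mathbb P)\le\frac{wd'}{\delta r}+\frac{2d}S\le\frac I2+\frac{2d}S.$$
This is at most $I$ for large $S$.

By (16), $f_\kappa$ has zero loss within distance $(2-3\delta)r$ of every data point. Its loss never exceeds $2A$. Since $\alpha^p=wr^p$, Markov's inequality gives
$$\inf_{h\in\mathcal H}R^{\rm w}(h)\le2Aw(2-3\delta)^{-p}=(1-\gamma)Aw.\tag{17}$$

[Step 4] *The attack.* Move each point $c_j+\xi$ to $z_j+\xi$, and leave $Q_0$ fixed. The cost is $wr^p=\alpha^p$. Let $i$ be a uniform test site and $\hat y$ the learner's prediction at $z_i+\xi$. Averaging over all randomness, including the problem,
$$\mathbb ER^{\rm w}(\hat g)\ge w\,\mathbb E|\hat y-A\kappa s_i|.\tag{18}$$

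Define a *reference run* with the same sample, test input and random coins. In it, both models are replaced at every site $j\ne i$ by $A\kappa s_j\chi(\cdot-c_j)$. By (16), this changes them only inside the closed balls $B_j$ of radius $(2-\delta)r$ around the empty centers $c_j'$.

Let $\Omega$ be the event that no training observation comes from site $i$ and no query of the reference run lies in $\bigcup_{j\ne i}B_j$. On $\Omega$, induction over the queries shows that the real and reference runs coincide.

Now flip $\kappa$ and every $s_j$ with $j\ne i$, keeping all other underlying variables fixed. This map preserves the joint law. It fixes the test input and both models at site $i$. It also fixes the occupied centers and their labels at all other sites. It therefore preserves $\Omega$ and, on $\Omega$, the prediction $\hat y$. But it reverses the test label $A\kappa s_i$. Since $|\hat y-A|+|\hat y+A|\ge2A$, we get
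$$\mathbb E|\hat y-A\kappa s_i|\ge A\Pr(\Omega).\tag{19}$$

[Step 5] *The probability of $\Omega$.* A training observation comes from site $i$ with probability at most $q/M\le\gamma/8$. For large $S$, with probability at least $1-\gamma/4$, the ball of radius $r$ around each $c_j$ lies in $Q_j$. Assume the latter event.

Condition on $i$, the signs, the occupied centers, $e_i$, the sampling variables and the coins. These determine the reference run. For $j\ne i$, the direction $e=(c_j'-c_j)/(2r)$ is still uniform on the sphere, because $z_j$ has constant density on $Q_j$.

Each query is near at most one cube. If the query $c_j+x$ lies in $B_j$, then $x\ne0$ and
$$4r\langle x,e\rangle\ge\|x\|^2+(4\delta-\delta^2)r^2\ge2r\|x\|\sqrt{2\delta}.$$
Thus $\langle x/\|x\|,e\rangle\ge\sqrt{\delta/2}$. For any fixed unit vector $a$ and $t\ge0$, the spherical cap bound states that $\Pr(\langle a,e\rangle\ge t)\le\exp(-d't^2/2)$ (Ball, 1997). The probability that one of the at most $2q$ queries lies in some $B_j$, $j\ne i$, is therefore at most $2q\exp(-d'\delta/4)\le\gamma/8$.

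Altogether $\Pr(\Omega)\ge1-\gamma/2$. By (17)–(19), the average excess worst-case risk is at least
$$\frac\gamma2Aw=\frac{\gamma c_0\delta^{1+k}}2L\alpha^{1+k}w^{\frac{p-1-k}p}\ge c_pL\alpha^{1+k}\Big(1\wedge\frac{\alpha I}{\log q}\Big)^{\frac{p-1-k}{p+1}}.$$
Some realization of the problem attains this bound. ∎

### A.8 Proof of Corollary 1

The lower bound is Theorem 5 with $k=0$. For the upper bound, take $n=m=\lfloor\sqrt{q-1}\rfloor$. Then $m^{-1/8}+\Delta_n\le CVq^{-1/16}\le C\varepsilon$.

If $\alpha I\le\log q$, apply Theorem 3. It queries each model at most $nm+1\le q$ times, and $\log m\ge c\log q$.

Otherwise $\varepsilon=L\alpha$, and we use ERM. Since $R(h)\le R^{\rm w}(h)\le R(h)+L\alpha$, Lemma 4 bounds its expected excess worst-case risk by $L\alpha+6\Delta_n\le C\varepsilon$. ∎
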